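\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\title{The Abscissa of Convergence of the Total $s$-Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bidirectional agreement system on the line, each agent moves within the
interval spanned by its neighbors in an arbitrary time-varying undirected graph,
keeping a margin from the endpoints. If the margin is proportional to the
length $\ell$ of the interval, the total $s$-energy converges for all $s>0$.
We show that if it is proportional to $\ell^q$, with $q>1$, then the worst-case
abscissa of convergence for $n$ agents is exactly
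$\max_{1\leq b\leq n/2}\,(q^b-q^{2b-n})$, with $b$ an integer.
We also find the abscissa for connected networks and for symmetric weights.
For any margin whose ratio to $\ell$ is positive and nondecreasing, we bound the
number of steps with a long edge, from above and below, in terms of the
$\lfloor n/2\rfloor$-th iterate of the rescaled margin.
\end{abstract}

\section{Introduction}

Let $G_0,G_1,\ldots$ be undirected graphs on $n$ nodes, and let
$x_i(t)\in\mathbb R$ be the position of node $i$ at time $t$.
Chazelle~\cite{Ch11} attached to such a sequence its {\em total} and
{\em kinetic $s$-energies},
$$
E(s)=\sum_{t\geq 0}\sum_{(i,j)\in G_t}|x_i(t)-x_j(t)|^s,
\qquad
K(s)=\sum_{t\geq 0}\sum_{i=1}^n|x_i(t+1)-x_i(t)|^s,
$$
and observed that $E(s)$ is a general Dirichlet series. The first thing to ask of a
Dirichlet series is its abscissa of convergence. For the agreement systems
of~\cite{Ch11} the worst-case answer is zero, whatever the number of agents,
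and later work has concentrated on the size of the sum.

Those systems are invariant under scaling: two agents attract each other with the same
relative strength however close they are. Many couplings fade at short range.
Nearly equal opinions may exert almost no pull, and slow collisions are nearly
elastic. We ask where the $s$-energy converges in that case, a question we have
not found in the literature. When the coupling fades as a power of the distance,
the abscissa is positive, grows exponentially with $n$, and can be computed
exactly. We apply our bounds to Moreau's nonlinear systems~(\S\ref{app-moreau}),
degenerate diffusion~(\S\ref{app-diffusion}), and inelastic
collisions~(\S\ref{app-collisions}).

\subsection{Multiagent Dynamics}

\paragraph{Agreement systems with fading coupling.}
Fix a nondecreasing function $\rho:(0,1]\to(0,1/32]$, the {\em agreement parameter},
and define the {\em margin} $\varphi(\ell)=\ell\rho(\ell)$, with $\varphi(0)=0$.
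There are $n\geq2$ agents, which start in $[0,1]$. Each graph $G_t$ is undirected
and has a self-loop at every node. If $[L,R]$ is the smallest interval containing the
neighbors of agent $i$ at time $t$, the only constraint on its move is
\begin{equation}\label{rule}
L+\varphi(R-L)\ \leq\ x_i(t+1)\ \leq\ R-\varphi(R-L).
\end{equation}
The graphs and the moves are otherwise arbitrary. A constant $\rho$ gives the model
of~\cite{Ch11}. We say that the system has {\em order} $q>1$ if
$\varphi(\ell)=\rho_0\ell^q$ for some constant $0<\rho_0\leq1/32$.
Three remarks are in order.

\begin{itemize}
\item The cap of $1/32$ is a convenience for the lower bounds. Decreasing $\rho$
only adds orbits, so the upper bounds hold for larger parameters too.
\item A group of agents with no edge to the others stays within its own
convex hull. In particular, its diameter cannot grow.
\item In dimension $d$ one can impose~(\ref{rule}) on each coordinate, as
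in~\cite{Ch11}. An edge length is then within a factor $d$ of the sum of its
projections, so the abscissas below do not change.
\end{itemize}

\paragraph{Symmetric systems.}
A {\em symmetric system} follows
\begin{equation}\label{symrule}
x_i(t+1)=x_i(t)+\sum_{j\neq i:\,(i,j)\in G_t}w_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
where $w_{ij}(t)=w_{ji}(t)\geq\rho(|x_i(t)-x_j(t)|)$, with $\rho(0)=0$, and the weights at
each agent add up to at most $1/2$. These systems correspond to the
reversible systems of~\cite{Ch11} with equal masses. The simplest is
{\em pairwise gossip}: at each step, two agents at distance $\ell$ move toward
each other by exactly $\varphi(\ell)$.

\paragraph{Earlier work.}
For constant $\rho$, the bounds of~\cite{Ch11} were improved to $(3/\rho s)^{n-1}$
by Chazelle~\cite{Ch19}, and to $3en\rho^{-\lfloor n/2\rfloor}$ at $s=1$ by
Chazelle and Karntikoon~\cite{CK}. Both bounds concern a variant of the energy
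that bounds $E(s)$ up to a factor of order $n^2$. They give nothing when $\inf\rho=0$.
For nonlinear rules, Moreau~\cite{Mo} proved that bidirectional systems reach
consensus under a minimal connectivity condition, but gave no rate; see~\cite{AB,LL} for extensions.
Martin and Girard~\cite{MG} let the reciprocity of the weights deteriorate with
time, rather than with distance, in a linear model.
Amir, Nazarov, and Peres~\cite{ANP} give sharp rates for a nonlinear averaging
rule, but their graph is fixed and their rule is scale-invariant.

We borrow several ideas. Inequality~(\ref{twist}) is a nonlinear version of the
one behind the twist systems of~\cite{Ch19}. Potentials that weight the sorted
positions geometrically appear in~\cite{HT,CK}, and splitting a system at a widest gap
is used in~\cite{CK}. Our lower bounds adapt and nest the two constructions
of~\cite{Ch11}. The main new tools are a potential that ignores
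gaps too small to be reciprocated (Lemma~\ref{crossing}) and the exact
solution of a family of linear programs (Lemma~\ref{LP}).

\subsection{The Total $s$-Energy}

Throughout, $m=\lfloor n/2\rfloor$, $s$ is a positive real, and the constants in
the asymptotic notation may depend on $n,q,\rho_0$. Let $E_n(s)$ and $K_n(s)$ be the
suprema of the two energies over all $n$-agent orbits. Define
$$
\sigma_n(q)=\max_{b=1,\ldots,m}\ \bigl(q^b-q^{2b-n}\bigr).
$$
The proofs of the theorems are in~\S\ref{proofs}.

\begin{theorem}\label{main}
For systems of order $q>1$, each of $E_n(s)$ and $K_n(s)$ is finite if and only if
$s>\sigma_n(q)$. There is a single orbit for which both energies diverge at
$s=\sigma_n(q)$.
\end{theorem}

The formula records a competition between two uses of an agent. With $2b$ agents
one can build two clusters, at distance $\eps$, that talk to each other at every
step and yet approach by only about $\eps^{q^b}$ per step. Each cluster is a
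ladder of ever smaller gaps, and a disturbance is raised to the power $q$ at
each rung. The other $n-2b$ agents wait at distances
$\eps^{1/q},\eps^{1/q^2},\ldots$ and reinflate the ladders whenever they collapse.
The number of edges of length about $\eps$ is then the outermost distance,
$\eps^{q^{2b-n}}$, divided by $\eps^{q^b}$. The theorem says that no other
arrangement has a larger exponent.

The term of index $b+1$ exceeds the term of index $b$ by
$(q-1)q^{2b-n}(q^{n-b}-q-1)$. As $q$ grows from $1$, the best $b$ therefore
runs through $1,\ldots,m$, and $\sigma_n$ has $m-1$ corners, located at the roots
of $q^{n-b}=q+1$ for $b<m$. For example,
$$
\sigma_2=q-1,\qquad \sigma_3=q-q^{-1},\qquad
\sigma_4=\max\{q-q^{-2},\,q^2-1\}.
$$
The value $s=1$ has a direct meaning, since $K(1)$ is the distance traveled by the
agents. The inequality $q^b-q^{2b-n}<1$ reads $q^{-b}+q^{b-n}>1$, and it is most
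demanding at $b=m$. This gives the following criterion.

\begin{corollary}
All $n$-agent orbits of order $q>1$ have finite length if and only if
$$q^{-\lfloor n/2\rfloor}+q^{-\lceil n/2\rceil}>1 .$$
\end{corollary}

For three agents the threshold is the golden ratio. For even $n$ it is $q=4^{1/n}$.
The next two results isolate the two mechanisms: connectivity leaves only the ladders,
and symmetry leaves only the reinflation.

\begin{theorem}\label{connected}
Among systems of order $q>1$ in which every $G_t$ is connected, the maximal total
$s$-energy is finite if and only if $s>q^m-1$. The worst-case time for the diameter
to fall to $\eps$ is $\Theta(\eps^{1-q^m})$ as $\eps\to0$.
\end{theorem}

\begin{theorem}\label{symmetric}
Among symmetric systems of order $q>1$, the maximal total $s$-energy is finite if
and only if $s>q-q^{2-n}$. Some orbit of pairwise gossip has infinite energy at
$s=q-q^{2-n}$.
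\end{theorem}

\subsection{Convergence}

Following~\cite{Ch11}, we measure convergence by the {\em communication count}
$C_\eps(n)$, the maximum number of steps at which $G_t$ has an edge longer
than~$\eps$. We write $g^{[k]}$ for the $k$-th iterate of a function $g$, and set
$$\psi(\ell)=\varphi(\ell/8),\qquad \chi(\ell)=\varphi(3\ell).$$

\begin{theorem}\label{general}
For any nondecreasing agreement parameter $\rho:(0,1]\to(0,1/32]$ and any $0<\eps\leq1/6$,
$$
\frac{\eps}{2\chi^{[m]}(2\eps)}\ \leq\ C_\eps(n)\ \leq\ \frac{2n}{\psi^{[m]}(\eps/n)}\,.
$$
\end{theorem}

After the last step with an edge longer than $\eps$, no gap wider than $\eps$
is ever crossed, so each agent is confined to an interval of length at most $n\eps$.
Hence every orbit converges, even if its length is infinite.

For constant $\rho$, the iterate is a power of $\rho$ times a constant, and we recover the
exponent $\lfloor n/2\rfloor$ of~\cite{Ch11,CK}. It would be wrong, however, to
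insert $\rho(\eps)$ into the known bounds. At order $q$ this would predict an
exponent linear in $n$. Edges much shorter than $\eps$ control the
dynamics, and the true exponent is about $q^{n/2}$.

\begin{theorem}\label{count}
For systems of order $q>1$, as $\eps\to0$,
$$
\Omega\bigl(\eps^{-\sigma_n(q)}\bigr)\ \leq\ C_\eps(n)\ \leq\
O\bigl(\eps^{-\sigma_n(q)}\log^{n-1}\tfrac1\eps\bigr).
$$
\end{theorem}

We do not know whether the logarithmic factor can be removed.

\section{Applications}

\subsection{Moreau's Systems}\label{app-moreau}

Moreau's convexity assumption~\cite{Mo} places the next state of each agent in a compact
set that depends on the graph and, continuously, on the current state. On the line, this set
must lie in the interior of $[L,R]$ whenever $L<R$, and it is the single point $L$ otherwise. Let $\rho(\ell)$ be the infimum
of its distance to $\{L,R\}$ divided by $R-L$, over all agents, graphs, and states
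in $[0,1]^n$ with $R-L\geq\ell$; cap this value at $1/32$. The function $\rho$ is
nondecreasing, and it is positive by compactness. Theorem~\ref{general} thus
supplies a convergence bound for every scalar bidirectional system of this kind.

The bound can be very large. If $\rho(\ell)=e^{-1/\ell}/32$, both $1/\psi(\ell)$ and
$1/\chi(\ell)$ are $e^{\Theta(1/\ell)}$ as $\ell\to0$. The worst-case count is then a tower of exactly
$\lfloor n/2\rfloor$ exponentials topped by $\Theta(1/\eps)$.

\subsection{Degenerate Diffusion}\label{app-diffusion}

For $p>2$ and $0<\eta\leq\min\{1/32,1/(2n)\}$, consider the discrete $p$-Laplacian flow
$$
x_i(t+1)=x_i(t)+\eta\sum_{j:\,(i,j)\in G_t}|x_j(t)-x_i(t)|^{p-2}\bigl(x_j(t)-x_i(t)\bigr)
$$
started in $[0,1]^n$. This is a symmetric system of order $p-1$, and it reduces to
pairwise gossip when each graph has one edge. By Theorem~\ref{symmetric}, its
total $s$-energy is finite for all graph sequences and initial states if and only if
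$s>p-1-(p-1)^{2-n}$. The usual argument, based on the decrease of the variance,
gives finiteness only for $s\geq p$.

\subsection{Inelastic Collisions}\label{app-collisions}

Let $x_i$ be the velocity of the $i$-th of $n$ equal masses on a line. Suppose that a
collision at relative speed $\ell$ has restitution coefficient $1-2\rho(\ell)$.
Up to an exchange of the two labels, it is a step of pairwise gossip.
For viscoelastic grains, the coefficient falls short of $1$ by an amount
proportional to $\ell^{1/5}$, to leading order~\cite{BP}.
Take $\rho(\ell)=\rho_0\ell^{1/5}$, so that $q=6/5$. Since $q^8<5<q^9$,
Theorem~\ref{symmetric} shows that the sum of all impact speeds is finite for every
collision sequence if and only if $n\leq10$. Here the colliding pairs are
arbitrary; we do not claim that free flight can produce the divergent sequence.

\section{The Proofs}\label{proofs}

The upper bounds are proved in~\S\ref{sec-crossing} (Theorems~\ref{connected}
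and~\ref{general}), \S\ref{sec-order} (Theorems~\ref{main} and~\ref{count}),
and~\S\ref{sec-sym} (Theorem~\ref{symmetric}). All the lower bounds are
in~\S\ref{sec-lower}.

\subsection{The General Case: Arbitrary Margins}\label{sec-crossing}

At each time we rank the agents by position, breaking ties arbitrarily, and write
$x_1\leq\cdots\leq x_n$. {\em Cut} $k$ separates the $k$ lowest ranks from the rest.
Its {\em width} is $x_{k+1}-x_k$, and it is {\em active} if an edge of the current
graph joins its two sides.

\begin{lemma}\label{crossing}
Suppose that the $n$ agents have diameter at most $D$ at some time, and let
$0<\ell\leq 1$. From then on, the number of steps at which cut $k$ is active and has
width at least $\ell$ is at most $2D/\psi^{[w]}(\ell)$, both for $w=k$ and for $w=n-k$.
\end{lemma}

\proof
By reflection it suffices to treat $w=k$. The inactive cuts divide the ranks into
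blocks. Each block stays within its own hull, so we may move the blocks one at a time.
Consider the move of a block of ranks $u,\ldots,v$, with $u<v$, and let
$y_1\leq\cdots\leq y_n$ be the resulting positions. We claim that
\begin{equation}\label{twist}
y_{h-1}\geq x_u+\varphi\Bigl(\frac{x_h-x_u}{2}\Bigr)\qquad(u<h\leq v).
\end{equation}
The agents of ranks $h,\ldots,v$ have $R\geq x_h$. So does at least one lower agent
of the block, because cut $h-1$ is active. All of these $v-h+2$ agents have $L\geq x_u$.
For each of them, either $L-x_u$ or $R-L$ is at least $(x_h-x_u)/2$. In both cases,
(\ref{rule}) moves it to a point no lower than the right-hand side
of~(\ref{twist}). This proves the claim.

Set $\delta_{k+1}=\ell/2$ and $\delta_{h-1}=\frac12\varphi(\delta_h/4)$ for
$h=k+1,\ldots,2$. Then $\delta_{h-1}\leq\delta_h/2$ and $2\delta_1=\psi^{[k]}(\ell)$.
Our potential is
$$
V=\sum_{h=1}^k\frac{X_h}{\delta_h}\,,\qquad\text{where}\quad
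X_h=\max_{j\leq h}\,(x_j-\delta_j)\quad(h\leq k+1).
$$
Primes denote values after the move. If $u>k$ then $V'=V$, so assume $u\leq k$.
For $h\leq k+1$, put
$$
\alpha_h=\begin{cases}0&\text{if }h\leq u,\\ X_{\min\{h,v\}}-X_u&\text{if }h>u,\end{cases}
\qquad\qquad \beta_h=X_h'-X_h+\alpha_h .
$$
All these numbers are nonnegative. Indeed, $\beta_h=0$ for $h<u$. For $u\leq h\leq v$,
we have $\beta_h=X_h'-X_u\geq X'_u-X_u\geq0$, since $y_u\geq x_u$. For $h>v$, the terms of
index above $v$ are unchanged, so $X_h$ drops by at most $X_v-X_u=\alpha_h$.

We show that, for $2\leq h\leq k+1$,
\begin{equation}\label{chain}
\frac{\alpha_h}{\delta_h}\leq\frac{\alpha_{h-1}+\beta_{h-1}}{2\delta_{h-1}}\,.
\end{equation}
This is clear if $\alpha_h=\alpha_{h-1}$. Otherwise, $u<h\leq v$ and
$X_h=x_h-\delta_h>X_{h-1}$. Write $g=x_h-x_u$. We have
$g\geq x_h-x_{h-1}>\delta_h-\delta_{h-1}\geq\delta_h/2$, and
$\alpha_h\leq(x_h-\delta_h)-(x_u-\delta_u)\leq g$. Because $\rho$ is nondecreasing,
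$$
\varphi(g/2)\geq\frac g2\,\rho(\delta_h/4)=\frac{4g\,\delta_{h-1}}{\delta_h}\,.
$$
By~(\ref{twist}) and $X_u\leq x_u$,
$$
\beta_{h-1}=X'_{h-1}-X_u\geq y_{h-1}-\delta_{h-1}-x_u
\geq\varphi(g/2)-\delta_{h-1}\geq\frac{2g\,\delta_{h-1}}{\delta_h}\,,
$$
which gives~(\ref{chain}). Summing~(\ref{chain}) over $h$ and using $\alpha_1=0$, we obtain
$$
V'-V=\sum_{h=1}^k\frac{\beta_h-\alpha_h}{\delta_h}\ \geq\ \frac{2\alpha_{k+1}}{\delta_{k+1}}\ \geq\ 0 .
$$
If cut $k$ lies inside the block and has width at least $\ell$, then
$\alpha_{k+1}\geq x_{k+1}-\delta_{k+1}-x_u\geq\delta_{k+1}$, so $V$ grows by at least~$2$.
Finally, each $X_h+\delta_1$ lies in $[x_1,x_n]$, hence in a fixed interval of length $D$.
The total growth of $V$ is thus at most $D\sum_h1/\delta_h\leq2D/\delta_1$, and the
number of steps in question is at most $D/\delta_1$.
\proofend

An edge longer than $\eps$ crosses a cut of width at least $\eps/n$, and each cut has a
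side with at most $m$ agents. Since $\psi^{[w]}$ decreases with $w$, the upper bound of
Theorem~\ref{general} follows by summing over the cuts.

At order $q$, we have $\psi^{[w]}(\ell)=\Theta(\ell^{q^w})$ for $w<n$. If $G_t$ is always connected,
all the cuts are always active. While the diameter lies in $(D/2,D]$, some cut has
width at least $D/(2n)$, so this lasts $O(D^{1-q^m})$ steps. Summing over
$D=1,\frac12,\frac14,\ldots$ proves both upper bounds of Theorem~\ref{connected}.

\subsection{The General Case: Order $q$}\label{sec-order}

\paragraph{The idea behind the proof.}
Applied once, Lemma~\ref{crossing} gives the exponent $q^m$, which is too large.
The lemma is wasteful when the diameter is much greater than $\eps$, because the system
then spends most of its time split into independent groups. We organize these groups
into a tree and apply the lemma to every pair of levels. After taking logarithms, the
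resulting inequalities form a linear program.

\paragraph{Cells and rounds.}
Fix $0<\eps\leq1/2$ and truncate the orbit at an arbitrary finite time.
A {\em cell} is a set $A$ of at least two agents together with a time interval, during which $A$
occupies a fixed interval of ranks and has no edge to the other agents. The root cell
consists of all the agents at all times. We divide each cell into {\em rounds}, starting
at its first time $t$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
While $t$ belongs to the cell and the diameter of $A$ at time $t$ exceeds $\eps$:
\begin{itemize}
\item[\bf{[1]}] Start a round. Split $A$ into $A^-$ and $A^+$ at a widest cut.
\item[\bf{[2]}] Let $t'\geq t$ be the first time in the cell at which an edge joins $A^-$ to
$A^+$. The round ends with step $t'$ and is called {\em closed}. If there is no such time,
the round lasts until the end of the cell and is called {\em open}.
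\item[\bf{[3]}] Process $A^-$ and $A^+$ recursively as cells, unless they are singletons,
over the steps of the round other than $t'$.
\item[\bf{[4]}] If the round is open, stop; else set $t\leftarrow t'+1$.
\end{itemize}}}
\end{center}

The chosen cut can only widen until the round closes. Given an edge longer than $\eps$
at time $t$, descend from the root through the cells that contain it. The descent
must stop at a round that closes at time $t$. It is therefore enough to count the closed rounds.

The {\em scale} of a round is the least number of the form $\min\{1,2^i\eps\}$, with $i\geq0$ an integer,
that is at least its initial diameter. A closed round of scale $D$ ends with its cut active and of
width at least $D/(2n)$. The {\em signature} of a round lists, for the round and each of its
ancestors, the interval of ranks, the cut, the scale, and whether it is closed. The tree has depth
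at most $n-1$, so there are $O(\log^{n-1}\frac1\eps)$ signatures.

Fix the signature of a closed round, and consider all the rounds that have it.
Number the closed entries of the signature $1,\ldots,h$ from the outside in, and call
them {\em levels}. Let $k_j$ and $D_j$ be the cut and scale at level $j$, so that
$1\geq D_1\geq\cdots\geq D_h\geq\eps$. Let $N_j$ be the number of distinct ancestors at level $j$.
Thus $1=N_0\leq N_1\leq\cdots\leq N_h$, and $N_h$ is the number we wish to bound.

A cell has at most one open round, so the ancestors at level $i$ lie in exactly $N_{i-1}$ cells.
Take one of these cells and $j\geq i$. From the start of its first level-$i$ ancestor, its diameter
is at most $D_i$. The level-$j$ ancestors within it are disjoint in time, and each one ends with cut
$k_j$ active and of width at least $D_j/(2n)$. Lemma~\ref{crossing}, applied to the agents of
the cell, gives
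\begin{equation}\label{levels}
N_j\leq B\,N_{i-1}\,D_i\,D_j^{-q^w},
\end{equation}
where $B\geq1$ is a constant and $w$ is the size of either part into which $k_j$ splits the
ranks of the cell.

Inequality~(\ref{levels}) remains true if $w$ is increased. We may therefore enlarge the intervals of
ranks to $I_1=\{1,\ldots,n\}$ and, inductively, $I_{i+1}=$ the part of $I_i$, as split by $k_i$, that
contains the ranks of level $i+1$. Define $\lambda_j$ and $\nu_j$ by
$$
D_j=\eps^{\lambda_j},\qquad \eps^{-\nu_j}=\max\Bigl\{1,\frac{N_j}{B\,N_{j-1}}\Bigr\}.
$$
Then $N_h\leq B^n\eps^{-(\nu_1+\cdots+\nu_h)}$, and
\begin{equation}\label{constraint}
\lambda_i+\nu_i+\cdots+\nu_j\leq q^w\lambda_j
\end{equation}
whenever $i\leq j$ and $w$ is the size of one of the two parts into which $k_j$ splits $I_i$.
Indeed, if one of $\nu_i,\ldots,\nu_j$ is positive, it absorbs the factor $B$ in~(\ref{levels}).
If all are zero, (\ref{constraint}) follows from $\lambda_i\leq\lambda_j$.

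\paragraph{The linear program.}

\begin{lemma}\label{LP}
Let $I_1\supset\cdots\supset I_h$ be intervals of ranks with $|I_1|=n$. Suppose that each $I_j$ is
split by a cut $k_j$ into two nonempty parts, one of which is $I_{j+1}$ if $j<h$. If
$0\leq\lambda_1\leq\cdots\leq\lambda_h\leq1$ and $\nu_1,\ldots,\nu_h\geq0$
satisfy~(\ref{constraint}), then $T=\nu_1+\cdots+\nu_h$ is at most $\sigma_n(q)$.
\end{lemma}

\proof
{\em Normalization.}
For $i=h-1,\ldots,1$, replace $\lambda_i$ by $\max\{\lambda_i,\lambda_{i+1}-\nu_i\}$. The sequence
remains nondecreasing. Raising $\lambda_i$ only relaxes the constraints whose second index is $i$.
If $\lambda_i$ changes, each constraint of index $(i,j)$ with $j>i$ follows from the constraint $(i+1,j)$
on the same side of the cut. So we may assume that
\begin{equation}\label{normal}
\lambda_{i+1}\leq\lambda_i+\nu_i\qquad(1\leq i<h).
\end{equation}

{\em Two easy bounds.}
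The constraint $(1,h)$ for the smaller side gives
\begin{equation}\label{easy1}
\lambda_1+T\leq q^m.
\end{equation}
Next, let $S_j=\lambda_1+\nu_1+\cdots+\nu_j$ and $S_0=\lambda_1$. By~(\ref{normal}), $\lambda_j\leq S_{j-1}$.
Let $w_j=|I_j\setminus I_{j+1}|$ for $j<h$, and let $w_h$ be the size of either part of $I_h$.
The constraint $(j,j)$ gives $\nu_j\leq(q^{w_j}-1)\lambda_j$, hence $S_j\leq q^{w_j}S_{j-1}$.
Since $\sum_jw_j\leq n-1$,
\begin{equation}\label{easy2}
\lambda_1+T\leq q^{n-1}\lambda_1 .
\end{equation}
In particular, we may assume that $\lambda_1>0$.

{\em The main bound.}
Let $f$ interpolate the square root linearly between the nodes $q^{2b}$, $b\in\mathbb Z$, with $f(0)=0$.
It is increasing and concave. On $[q^b,q^{b+1}]$, the derivative of $z\mapsto f(z^2)$ is
$2z/(q^b(q+1))\geq1/q$. Hence
\begin{equation}\label{slope}
f\bigl((z+q\theta)^2\bigr)\geq f(z^2)+\theta\qquad(z,\theta\geq0).
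\end{equation}
Let $a_j$ be the number of ranks of $I_1$ to the left of $k_j$. Call $r$ {\em left-admissible} if
$r\geq\lambda_1$ and $r+\nu_1+\cdots+\nu_j\leq q^{a_j}\lambda_j$ for all $j$. Define
right-admissibility by reflection. We prove by induction on $h$, for all $n$, that any left- or
right-admissible $r$ satisfies
\begin{equation}\label{key}
r+T\leq f(q^nr).
\end{equation}
By symmetry, assume that $r$ is left-admissible. Write $\lambda=\lambda_1$, $\nu=\nu_1$, and $k=a_1$.
Admissibility gives the first inequality below. The second comes from the constraint $(1,1)$ for the
right part, together with $\lambda\leq r$:
\begin{equation}\label{first}
r+\nu\leq q^k\lambda,\qquad r+\nu\leq r+(q^{n-k}-1)\lambda\leq q^{n-k}r .
\end{equation}

If $h=1$, put $z=r+\nu$. Then $z\leq q^k$ and $q^nr\geq q^kz$. By concavity,
$f(q^nr)\geq f(q^kz)\geq(z/q^k)f(q^{2k})=z$.

Suppose that $h>1$ and $I_2$ is the left part of $I_1$. By~(\ref{normal}), $r+\nu$ is left-admissible
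for $I_2\supset\cdots\supset I_h$. By induction and~(\ref{first}),
$r+T\leq f(q^k(r+\nu))\leq f(q^nr)$.

Suppose finally that $I_2$ is the right part, of size $n'=n-k\geq2$. By~(\ref{normal}) and the
constraints $(1,j)$, the number $\lambda+\nu$ is right-admissible for $I_2\supset\cdots\supset I_h$.
By induction, $\lambda+T\leq f(q^{n'}(\lambda+\nu))$. The constraint $(1,h)$ for the right part also
gives $\lambda+T\leq q^{n'-1}=f(q^{n'}q^{n'-2})$. Thus
$$
\lambda+T\leq f(q^{n'}y),\qquad\text{where}\quad y=\min\{\lambda+\nu,\,q^{n'-2}\}\geq\lambda .
$$
Put $\theta=r-\lambda\geq0$. By~(\ref{first}), $q^k\lambda\geq\lambda+\nu+\theta\geq y+\theta$, so
$$
q^kr=q^k\lambda\Bigl(1+\frac\theta\lambda\Bigr)\geq(y+\theta)\Bigl(1+\frac\theta y\Bigr)=\frac{(y+\theta)^2}{y}\,.
$$
Multiplying by $q^{n'}$, taking square roots, and using $y\leq q^{n'-2}$, we find that
$$
\sqrt{q^nr}\ \geq\ \sqrt{q^{n'}y}+\theta\sqrt{q^{n'}/y}\ \geq\ \sqrt{q^{n'}y}+q\theta .
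$$
By~(\ref{slope}), $f(q^nr)\geq f(q^{n'}y)+\theta\geq r+T$. This proves~(\ref{key}).

{\em Conclusion.}
If $\lambda_1\leq q^{2-n}$, then~(\ref{easy2}) gives $T\leq q-q^{2-n}$.
If $\lambda_1\geq q^{2m-n}$, then~(\ref{easy1}) gives $T\leq q^m-q^{2m-n}$.
Otherwise, $\lambda_1$ lies between $q^{2b-n}$ and $q^{2b+2-n}$ for some $1\leq b<m$.
Since $\lambda_1$ is admissible, $T\leq f(q^n\lambda_1)-\lambda_1$. On that interval, this bound is an affine
function of $\lambda_1$, and its values at the endpoints are the terms of index $b$ and $b+1$ in the
definition of $\sigma_n(q)$.
\proofend

Each signature therefore accounts for at most $B^n\eps^{-\sigma_n(q)}$ closed rounds, which proves the upper
bound of Theorem~\ref{count}. No agent moves farther than the longest edge of the current graph, so both energies
are at most
$$n^2\sum_{i\geq0}2^{-is}\,C_{2^{-i-1}}(n).$$
This sum is finite for $s>\sigma_n(q)$, which proves the upper bound of Theorem~\ref{main}.
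\proofend

\subsection{The Symmetric Case}\label{sec-sym}

Here a standard majorization argument replaces Lemma~\ref{crossing}. Write a step of~(\ref{symrule}) as
$y=Px$, with $x$ sorted. The matrix $P$ is doubly stochastic and its diagonal entries are at least $1/2$.
For a set $A$ of $k$ agents, the numbers $c_j=\sum_{i\in A}p_{ij}$ lie in $[0,1]$ and add up to $k$. Therefore
$$
\sum_{i\in A}y_i-\sum_{j\leq k}x_j=\sum_{j>k}c_jx_j-\sum_{j\leq k}(1-c_j)x_j\ \geq\ (x_{k+1}-x_k)\sum_{j>k}c_j .
$$
So the sum of the $k$ lowest positions never decreases. Suppose that cut $k$ is active and has width at least
$\ell$. Then $\sum_{j>k}c_j\geq\rho(\ell)$, because of the crossing edge if $A=\{1,\ldots,k\}$, and because
of the diagonal otherwise. The sum of the $k$ lowest positions thus grows by at least $\varphi(\ell)$.
Starting from diameter $D$, this can happen at most $nD/\varphi(\ell)$ times.

The decomposition of~\S\ref{sec-order} applies unchanged, since isolated groups still stay in their hulls.
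It now yields~(\ref{constraint}) with $w$ replaced by $1$. After normalization, the proofs
of~(\ref{easy1}) and~(\ref{easy2}) give $\lambda_1+T\leq q$ and
$\lambda_1+T\leq q^h\lambda_1\leq q^{n-1}\lambda_1$. Comparing $\lambda_1$ with $q^{2-n}$, we get
$T\leq q-q^{2-n}$. The upper bound of Theorem~\ref{symmetric} follows as before.
\proofend

\subsection{The Lower Bounds}\label{sec-lower}

\paragraph{The ladder.}
Fix $b\geq1$ and $0<\gamma\leq1/3$. Set $\gamma_b=\gamma$ and $\gamma_{i-1}=\chi(\gamma_i)$ for $i=b,\ldots,1$.
Note that $\gamma_{i-1}\leq\gamma_i/10$. Place agents $1,\ldots,b$ from left to right, with a gap of $\gamma_i$
between $i$ and $i+1$. Place their mirror images to the right, across a {\em central gap} $g$, initially equal to
$\gamma$. The whole ladder is shorter than $2\gamma$.

As long as $g>\gamma/2$, we {\em advance} the ladder: the graph is the path through the $2b$ agents, and each agent
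moves by $\gamma_0$ toward the center. This obeys~(\ref{rule}). The neighbors of agent $i\leq b$ span at most
$3\gamma_i$, so the required margin is at most $\gamma_{i-1}$. The agent lands at distance $\gamma_{i-1}+\gamma_0$
from $L$ if $i>1$, and at distance $\gamma_0$ if $i=1$. Its distance from $R$ is at least
$\gamma_i/2-\gamma_0\geq\gamma_{i-1}$.

The ladder advances at least $\gamma/(4\chi^{[b]}(\gamma))$ times, each time with an edge longer than $\gamma/2$.
It stops with $g\geq\gamma/2-2\gamma_0\geq\gamma/4$. Taking $b=m$ and $\gamma=2\eps$, and leaving one agent isolated if
$n$ is odd, proves the lower bound of Theorem~\ref{general}.

For the kinetic energy, we can make an advance {\em with a swap}. First use only the central edge. Each of its
endpoints jumps across the gap, stops $\gamma_{b-1}$ short of the other's old position, and takes over its name. This
is legal because $\varphi(g)\leq\gamma_{b-1}\leq g/2$, and both agents travel at least $\gamma/3$. If $b=1$, the advance
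is complete. Otherwise, use the path without its central edge and send every agent to the place it would occupy
after an ordinary advance. Agent $b$ is at distance $2\gamma_{b-1}$ from its one neighbor, and it lands at least
$\gamma_{b-1}-\gamma_0\geq\gamma_{b-2}$ from both ends, as required. The neighbors of agent $b-1$ still span at most
$3\gamma_{b-1}$, so the earlier check applies to it and to the remaining agents.

\paragraph{Reinflating the ladder.}
A group of diameter at least $\ell$ can assume any configuration of width at most $\ell/2$ in one step. It suffices to use
the complete graph and to center the new configuration. We call this a {\em reset}. For $j\geq2b$, the following
procedure $\mathcal A_j(\ell)$ applies to any $j$ agents of diameter at least $\ell$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
If $j=2b$, reset to a ladder with $\gamma=\ell/4$ and advance it until it stops.

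\smallskip
If $j>2b$, reset to a cluster of $j-1$ agents at one point and an outsider at distance $\ell/2$.
Let $\ell'=\varphi(\ell/2)$. While their distance is at least $\ell/4$:
\begin{itemize}
\item[\bf{[1]}] Join the outsider to one agent of the cluster, and move the two toward each other by $\ell'$.
\item[\bf{[2]}] Run $\mathcal A_{j-1}(\ell')$ on the cluster.
\item[\bf{[3]}] Collapse the cluster to its midpoint, using the complete graph.
\end{itemize}}}
\end{center}

Step [1] is legal, since the edge has length between $\ell/4$ and $\ell/2$, and $\ell'\leq\ell/64$. Each iteration
shortens the distance by an amount between $\ell'$ and $2\ell'$. The loop therefore ends, after at least
$\ell/(8\ell')$ iterations. In all cases the final diameter is at least $\ell/16$.

Put $\ell_n=\ell$, $\ell_{j-1}=\varphi(\ell_j/2)$, and $\gamma=\ell_{2b}/4$. The number of advances in
$\mathcal A_n(\ell)$ is at least
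$$
\frac{\gamma}{4\chi^{[b]}(\gamma)}\prod_{j=2b+1}^n\frac{\ell_j}{8\ell_{j-1}}
=\frac{\ell}{16\cdot8^{n-2b}\,\chi^{[b]}(\gamma)}\,.
$$
At order $q$, we have $\gamma=\Theta(\ell^{q^{n-2b}})$ and $\chi^{[b]}(\gamma)=\Theta(\gamma^{q^b})$. The number of
advances is thus $\Omega(\gamma^{-\tau})$, where $\tau=q^b-q^{2b-n}$. Choose $b$ so that $\tau=\sigma_n(q)$.
Choosing $\ell$ so that $\gamma=2\eps$ proves the lower bound of Theorem~\ref{count}.

If the advances are made with swaps, each run of $\mathcal A_n(\ell)$ adds $\Omega(1)$ to both $E(\tau)$ and $K(\tau)$,
uniformly in $\ell$. Starting from unit diameter, we can run $\mathcal A_n(16^{-i})$ for $i=0,1,2,\ldots$ in succession.
Both energies of this orbit diverge at $\tau$, and hence at all smaller $s$. This completes the proof of
Theorem~\ref{main}.

For Theorem~\ref{connected}, take $b=m$ and run $\mathcal A_{2m}(16^{-i})$ for $i=0,1,2,\ldots$ without swaps. Every graph
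is a path or a complete graph. If $n$ is odd, the extra agent is a twin of another one: it has the same position and the same
neighbors. The run with parameter $\ell$ has $\Omega(\ell^{1-q^m})$ steps with an edge longer than $\ell/8$, which
gives both lower bounds.
\proofend

\paragraph{Pairwise gossip.}
We define a procedure for any $j\geq2$ agents of diameter $\ell>0$. The {\em outsider} is an agent farthest from
their mean, and the others form the cluster. The distance $g$ from the outsider to the mean of the cluster is initially
at least $\ell/2$. While $g\geq\ell/4$, do the following.
\begin{itemize}
\item[\bf{[1]}] Pair the two extreme agents of the cluster repeatedly, until its diameter is at most $\varphi(\ell/8)/2$.
This terminates, since each pairing lowers the sum of the squared positions by an amount bounded away from zero.
\item[\bf{[2]}] Pair the outsider with one agent of the cluster.
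\item[\bf{[3]}] If $j>2$, run the procedure on the cluster.
\end{itemize}
The edge in step [2] has length between $\ell/8$ and $\ell$. If $j>2$, the cluster thus enters step [3] with diameter
between $\varphi(\ell/8)/2$ and $2\varphi(\ell)$, which is $\Theta(\ell^q)$. Steps [1] and [3] preserve the mean of the
cluster, and step [2] lowers $g$ by an amount between $\varphi(\ell/8)$ and $2\varphi(\ell)$. The loop therefore makes
$\Theta(\ell^{1-q})$ iterations and ends with $g>0$.

By induction on $j$, the procedure produces $\Omega(\ell^{1-q^{j-1}})$ edges of length $\Omega(\ell^{q^{j-2}})$.
For $j=n$ and $s=q-q^{2-n}$, their contribution to $E(s)$ is $\Omega(1)$, uniformly in $\ell$. The final diameter is
positive, so the procedure can be repeated forever. This completes the proof of Theorem~\ref{symmetric}.
\proofend

\begin{thebibliography}{99}
{\small

\bibitem{ANP}
Amir, G., Nazarov, F., Peres, Y.
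{\em Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$},
arXiv:2508.19411, 2025.

\bibitem{AB}
Angeli, D., Bliman, P.-A.
{\em Stability of leaderless discrete-time multi-agent systems},
Mathematics of Control, Signals, and Systems 18 (2006), 293--322.

\bibitem{BP}
Brilliantov, N.V., P\"oschel, T.
{\rm Kinetic Theory of Granular Gases},
Oxford University Press, 2004.

\bibitem{Ch11}
Chazelle, B.
{\em The total $s$-energy of a multiagent system},
SIAM J. Control Optim. 49 (2011), 1680--1706; arXiv:1004.1447.

\bibitem{Ch19}
Chazelle, B.
{\em A sharp bound on the $s$-energy and its applications to averaging systems},
IEEE Trans. Automatic Control 64 (2019), 4385--4390.

\bibitem{CK}
Chazelle, B., Karntikoon, K.
{\em The $s$-energy and its applications},
arXiv:2410.22341, 2024.

\bibitem{HT}
Hendrickx, J.M., Tsitsiklis, J.N.
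{\em Convergence of type-symmetric and cut-balanced consensus seeking systems},
IEEE Trans. Automatic Control 58 (2013), 214--218.

\bibitem{LL}
Lorenz, D., Lorenz, J.
{\em Convergence to consensus by general averaging},
in Positive Systems, Springer, 2009, 91--99.

\bibitem{MG}
Martin, S., Girard, A.
{\em Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights},
arXiv:1105.2755, 2011.

\bibitem{Mo}
Moreau, L.
{\em Stability of multiagent systems with time-dependent communication links},
IEEE Trans. Automatic Control 50 (2005), 169--182.

}
\end{thebibliography}
\end{document}
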